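\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\Pol}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lognn}{\Bigl(\frac{\log n}{n}\Bigr)}
\setlist[enumerate]{label=\textnormal{(\alph*)}}

\title{Orthonormal wavelets on unknown manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study regression with covariates on an unknown closed $d$-dimensional manifold in $\R^D$. From the $n$ covariates alone, we construct wavelets on the manifold that are compactly supported, have any prescribed number of derivatives, and are exactly orthonormal on the sample. The construction takes $O(Dn\log n)$ operations, and the wavelet transform takes $O(n)$. At finite sample size, this transform reduces the regression problem to the sequence model of Euclidean wavelet theory: Gaussian noise stays exactly white, Besov balls correspond to the usual Besov bodies, and the mean squared error is equivalent to the $\ell^2$ error. No constant depends on $D$. As a consequence, one thresholding estimator attains the Euclidean minimax rates, up to logarithms, in mean square, uniformly, pointwise and for derivatives, without knowing the possibly nonuniform regularity of the function. The construction also yields complete orthonormal bases of smooth compactly supported wavelets on every closed Riemannian manifold.
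\end{abstract}

\section{Introduction}

Much of the theory of adaptive function estimation rests on a change of basis. On a Euclidean domain, the wavelets of Daubechies \cite{Dau} are at once orthonormal, compactly supported, smooth and fast to compute with. Orthonormality keeps the noise white. Compact support and smoothness translate regularity that varies with location and scale into sparsity of the coefficients, and back. Regression then becomes the estimation of a sequence from independent noisy coordinates \cite{DJ,DJKP}. High-dimensional data offer neither a Euclidean domain nor a grid. At best they offer a random cloud of points on an unknown low-dimensional set. We show that the change of basis is still available, and that it can be computed from the cloud.

For covariates on a $d$-dimensional manifold and functions of smoothness $s$, several estimators attain the mean squared error $n^{-2s/(2s+d)}$, up to logarithms and in various ranges of $s$. They include local polynomials \cite{BL}, Laplacian eigenmaps \cite{GBT} and neural networks \cite{CJLZ}; see \cite{LCZL} for networks and Besov functions. Our starting point is the work of Liao, Maggioni and Vigogna \cite{LMV}. They fit polynomials in the local coordinates of a geometric multi-resolution analysis \cite{ACM} and threshold the differences between consecutive scales. Their estimator adapts to nonuniform regularity in quasilinear time, at the rate that would be optimal on a known Euclidean domain. However, these differences are only a substitute for wavelets. They are discontinuous, and their near orthogonality is a hypothesis on the unknown function. The guarantees cover degrees $0$ and $1$ and the $L^2$ loss. This raises the question whether the agreement with the Euclidean problem is confined to one rate, or comes from a reduction of one problem to the other.

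Existing multiscale systems each lack a property needed for such a reduction. Haar bases on trees \cite{GNC,LHM}, Alpert's bases \cite{Alp} and samplets \cite{HM} are orthonormal and local, but discontinuous. Smoothing them leads to biorthogonal systems or frames \cite{DSS,Rus,SAF}. Spectral constructions on graphs give redundant frames \cite{GBL}, or diffusion wavelets \cite{CM}, for which we know no uniform bounds on supports and higher derivatives. On a known manifold there are spline and biorthogonal bases \cite{CF,DS}, and smooth frames \cite{BDK,CGKPP}. The closest orthonormal construction is that of Auscher and Hyt\"onen \cite{AH} on spaces of homogeneous type. Their wavelets have exponential tails, and H\"older exponent less than one \cite{HT}.

We obtain all four properties by rotating a piecewise polynomial basis, one scale at a time. At each scale we first smooth by a contraction whose loss of energy is a sum of local squares. We then store the lost energy in small smooth bumps, which turns the contraction into a local isometry. Finally we extend the isometry to a local orthogonal map by two reflections. All this is done within the piecewise polynomials of the next scale, with constants that do not depend on the ratio between the scales. A large fixed ratio then makes the composition of the rotations smooth. The use of interior functions to restore orthogonality goes back to Donovan, Geronimo and Hardin \cite{DGH} on the line. Our second step is a local form of the dilation of a contraction \cite{Hal}, and the description of wavelets by layers of local rotations appears in \cite{EW}.

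The resulting method has the following properties:
(i) it is \emph{exact}, since the wavelets are orthonormal for the empirical measure;
(ii) it is \emph{smooth} to any order below that of the manifold, and the wavelets are defined away from the sample;
(iii) it is \emph{intrinsic}, requiring no charts or density as input, with constants independent of $D$;
(iv) it is \emph{fast}, with a transform of linear cost;
(v) it is \emph{general}, since any procedure for the Gaussian sequence model can be applied to its output.
The price is in the constants, which we have not optimized and which grow much faster with $d$ than those of \cite{LMV}. We also assume that the covariates lie exactly on a closed manifold.

After fixing the setup and notation, we describe multiscale trees and local polynomials in Section~\ref{sec:tree}. Section~\ref{sec:main} contains the algorithm and the main theorems, Section~\ref{sec:cost} the computational cost, and Section~\ref{sec:proofs} the proofs.

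\paragraph{Setup}
Fix integers $d,\ell\ge1$ and put $k:=\ell+1$. Let $\M\subset\R^D$ be a compact $d$-dimensional $C^k$ submanifold without boundary, and let $B(x,r):=\{y\in\M:|y-x|\le r\}$. We assume the following, which always holds after a dilation.
\begin{itemize}
\item[(A1)] For each $x\in\M$ there is a $C^k$ map $g_x$ from the closed unit ball of $T_x\M$ to $(T_x\M)^\perp$, with $g_x(0)=0$, $Dg_x(0)=0$ and operator norms $\|D^ig_x\|\le\theta_1$ for $2\le i\le k$. The image of $\gamma_x(v):=x+v+g_x(v)$ lies in $\M$ and contains $B(x,1)$.
\end{itemize}
A probability measure $\mu$ on $\M$ is \emph{regular down to $h\ge0$} if
\begin{itemize}
\item[(A2)] for all $x\in\M$, $\mu(B(x,r))\le\theta_2r^d$ when $r>h$, and $\mu(B(x,r))\ge r^d/\theta_2$ when $h<r\le1$.
\end{itemize}
We observe $(x_1,y_1),\dots,(x_n,y_n)$, where
\begin{itemize}
\item the $x_i$ are independent with law $\rho$, which is regular down to $0$;
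\item $y_i=f(x_i)+\zeta_i$;
\item the $\zeta_i$ are i.i.d., independent of the covariates, and $\mathbb Ee^{\lambda\zeta_i}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda\in\R$.
\end{itemize}
The condition on $\rho$ is the doubling condition of \cite{LMV}, and its density need not be continuous. The manifold $\M$, the measure $\rho$ and the function $f$ are unknown. The numbers $d,\ell,\theta_1,\theta_2$ and $\sigma>0$ are given.

\paragraph{Notation}
Constants, including those implied by $\lesssim$ and $\asymp$, depend on $d,\ell,\theta_1,\theta_2$ and on the exponents in the statement at hand. They never depend on $D$, $n$ or $h$. We write $\ip\cdot\cdot_\mu$ and $\|\cdot\|_\mu$ for the inner product and norm of $L^2(\mu)$, $\rho_n$ for the empirical measure of the covariates, and $\|\cdot\|_p$ for the $\ell^p$ norm of a sequence. For $F:\M\to\R$ let $|\nabla^iF|(x):=\|D^i(F\circ\gamma_x)(0)\|$, and
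\[
\|F\|_{m,r,B}:=\max_{0\le i\le m}r^i\sup_B|\nabla^iF|,\qquad
\|F\|_{W^{t,v}}:=\max_{0\le i\le t}\bigl\||\nabla^iF|\bigr\|_{L^v(\rho)}.
\]
We omit $B$ when $B=\M$, and put $\|F\|_{C^m}:=\|F\|_{m,1}$. By Leibniz's rule, $\|FG\|_{m,r}\lesssim\|F\|_{m,r}\|G\|_{m,r,\operatorname{supp}F}$. Fix a $C^k$ piecewise polynomial $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,4]$ and to $0$ on $[9,\infty)$. The bump $w_{x,r}(y):=\chi(|y-x|^2/r^2)$ equals $1$ on $B(x,2r)$, vanishes outside $B(x,3r)$, and has $\|w_{x,r}\|_{k,r}\lesssim1$ for $r\le1$.

\section{Multiscale trees and local polynomials}\label{sec:tree}

Let $\mu$ be regular down to $h$. The two cases of interest are $\mu=\rho$, with $h=0$, and $\mu=\rho_n$, with $h\asymp(\log n/n)^{1/d}$. Let $X$ be the support of $\mu$, and put $\|f\|_X:=\sup_X|f|$. Every point of $\M$ is within distance $h$ of $X$.

We use three constants $r_0\le1/100$, $C_*\ge4$ and $\delta\le1/12$, to be fixed in this order, and we suppose $h\le r_0/C_*$. The scales are
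\[
r_j:=r_0\delta^j,\qquad 0\le j\le J:=\sup\{j:r_j\ge C_*h\}.
\]
Thus $J=\infty$ if $h=0$, and $r_J\asymp h$ otherwise. Let $Z_0\subset Z_1\subset\cdots$ be maximal $r_j$-separated subsets of $X$. By (A2),
\begin{equation}\label{eq:pack}
\#Z_j\asymp r_j^{-d},\qquad \#\bigl(Z_j\cap B(x,R)\bigr)\lesssim(R/r_j)^d\quad\text{for }R\ge r_j .
\end{equation}
There are nested Borel partitions $\{C_{j,z}\}_{z\in Z_j}$ of $X$ with
\begin{equation}\label{eq:cells}
X\cap B(z,r_j/4)\subset C_{j,z}\subset B(z,2r_j).
\end{equation}
These are Christ's cubes \cite{Chr}. By \cite[Theorem 2.2]{HK}, they exist in every doubling metric space when $\delta\le1/12$. Section~\ref{sec:cost} gives the construction for finite $X$.

One linear chart per coarsest cell will suffice. For $z\in Z_0$, choose $v_1,\dots,v_d$ among the vectors $x-z$ with $x\in X\cap B(z,100r_0)$, each as far as possible from the span of the previous ones. Let $\pi_z(x)\in\R^d$ be the coordinates of the projection of $x-z$ in an orthonormal basis of their span. For $x\in C_{0,z}$, let $\Pol_x$ be the space of polynomials of degree at most $\ell$ in $\pi_z$.

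\begin{lemma}\label{lem:poly}
If $r_0$ is small enough and $C_*$ large enough, the following hold for $x\in X$, $r>0$, $C_*h\le r\le r_0$ and $B=B(x,4r)$.
\begin{enumerate}
\item Every $P\in\Pol_x$ satisfies $\|P\|_{k,r,B}\lesssim r^{-d/2}\|P\one_{B(x,r/4)}\|_\mu$.
\item For $1\le m\le k$ and $F\in C^m(\M)$, some $P\in\Pol_x$ satisfies $\|F-P\|_{m,r,B}\lesssim r^m\|F\|_{C^m}$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app}. Let $E_j\subset L^2(\mu)$ consist of the functions that agree on each cell $C_{j,z}$ with an element of $\Pol_z$. A cell uses the same chart as its parent, so $E_j\subset E_{j+1}$. If $J<\infty$ we put $E_{J+1}:=L^2(\mu)$. The orthogonal projection $\Pi_j$ onto $E_j$ acts cell by cell. For $j\le J$, Lemma~\ref{lem:poly} and \eqref{eq:cells} give $\dim E_j\asymp r_j^{-d}$ and
\begin{equation}\label{eq:Pi}
\|\Pi_jf\|_X\lesssim\|f\|_X,\qquad\|\Pi_jF-F\|_X\lesssim r_j^m\|F\|_{C^m}\quad(1\le m\le k).
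\end{equation}
The constants in \eqref{eq:pack}, \eqref{eq:Pi} and Lemma~\ref{lem:poly} do not depend on $\delta$. As in \cite{Alp}, both $E_j$ and $E_{j+1}\ominus E_j$ have orthonormal bases whose elements are each supported in one cell of level $j$. We fix such bases and call them \emph{cell bases}.

\section{Multiscale orthonormal regression}\label{sec:main}

For each $j\le J$ we will construct an orthogonal map $U_j$ of $E_{j+1}$ and a linear map $K_j:E_j\to C^k(\M)$, both acting only across distances $O(r_j)$, such that $U_j=\Pi_{j+1}K_j$ on $E_j$ (Proposition~\ref{prop:one}). Thus $U_j$ rotates the piecewise polynomials of level $j$ into discretizations of smooth functions. On the sample, the wavelets are the vectors $U_J\cdots U_{j+1}U_je$, with $e$ in the cell basis of $E_{j+1}\ominus E_j$ and $j<J$, together with $U_J\cdots U_0e$ for $e$ in the cell basis of $E_0$.

\begin{algo}[Wavelet regression]\label{alg}
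Input: the data, the numbers $d,\ell,\theta_1,\theta_2,\sigma$, and $\nu>0$.
\begin{enumerate}[label=\arabic*.]
\item Build the cells and the spaces $E_j$ for $\mu=\rho_n$, with $h$ as in Theorem~\ref{thm:red}.
\item Build the maps $K_j$ and $U_j$.
\item Put $y^{(J+1)}:=y$ and $y^{(j)}:=\Pi_jU_j^*y^{(j+1)}$ for $j=J,\dots,0$. Let $Y_1,\dots,Y_N$ list the cell basis coordinates of $y^{(0)}$, followed by those of $U_j^*y^{(j+1)}-y^{(j)}$ for $j=0,\dots,J-1$.
\item Put $\hat\beta_i:=\operatorname{sign}(Y_i)(|Y_i|-\tau)_+$, where $\tau:=\sigma\sqrt{2(\nu+1)\log n/n}$.
\item Starting from $\hat\beta$, invert the steps $j<J$ of the transform to obtain $g\in E_J$. Return $\hat f:=K_Jg$.
\end{enumerate}
\end{algo}

The first two steps do not use the labels. If they cannot be carried out, the algorithm returns $0$.

\subsection{Wavelets}

Call a family $(\phi_i)$ of functions on $\M$ \emph{localized at scale $r$} if there are centers $z_i\in\M$ such that
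\[
\operatorname{supp}\phi_i\subset B(z_i,Cr),\qquad\|\phi_i\|_{\ell,r}\le Cr^{-d/2},\qquad\sup_{x\in\M}\#\{i:z_i\in B(x,r)\}\le C .
\]

\begin{theorem}\label{thm:wav}
There are $r_0,C_*,\delta$, depending only on $d,\ell,\theta_1,\theta_2$, with the following property. For every $\mu$ regular down to $h\le r_0/C_*$ there are functions $\psi_1,\psi_2,\ldots\in C^\ell(\M)$, indexed by consecutive blocks of integers $I_j$, $0\le j\le J$, such that, with $V_j:=\operatorname{span}\{\psi_i:i\in I_0\cup\dots\cup I_j\}$:
\begin{enumerate}
\item The $\psi_i$ are orthonormal in $L^2(\mu)$, and complete if $h=0$. Moreover $\dim V_j\asymp r_j^{-d}$.
\item The family $(\psi_i)_{i\in I_j}$ is localized at scale $r_j$. The space $V_j$ also has an orthonormal basis localized at scale $r_j$.
\item $V_0$ contains the constants. For $1\le m\le\ell+1$, $F\in C^m(\M)$ and $j\le J$ there is $G\in V_j$, supported within distance $Cr_j$ of $\operatorname{supp}F$, with
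\[
\|F-G\|_{m-1,r_j}\lesssim r_j^m\|F\|_{C^m}.
\]
\end{enumerate}
\end{theorem}

With $h=0$, the theorem applies to any smooth embedding of a closed Riemannian manifold, equipped with its volume. Every such manifold therefore has complete orthonormal bases of compactly supported $C^\ell$ wavelets, for every $\ell$, with bounds uniform in scale and location. We have not found this special case in the published literature.

Part (c) takes the place of vanishing moments, which have no invariant meaning on a manifold. Since $\psi_i\perp V_{j-1}$ for $i\in I_j$, it gives
\begin{equation}\label{eq:mom}
|\ip F{\psi_i}_\mu|\lesssim r_j^{m+d/2}\|F\|_{C^m},\qquad i\in I_j,\quad1\le m\le\ell+1 ,
\end{equation}
the case $j=0$ being trivial. We write $\beta_i(f):=\ip f{\psi_i}_\mu$, and $P_jf\in V_j$ for the orthogonal projection of $f$, regarded as a function on all of $\M$. The localized basis of $V_j$ shows that
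\begin{equation}\label{eq:P}
\max_{i\le\ell}r_j^i|\nabla^iP_jf|(x)\lesssim r_j^{-d}\int_{B(x,Cr_j)}|f|\,d\mu .
\end{equation}

\subsection{Reduction to the sequence model}

From now on $r_0,C_*,\delta$ are those of Theorem~\ref{thm:wav} for the constant $2^{d+1}\theta_2$, so that they serve for both $\rho$ and $\rho_n$. Our model classes do not refer to the sample. For each $j\ge0$ fix a maximal $r_j$-separated set $\mathcal N_j\subset\M$. A \emph{layer} of level $j$ with coefficients $b=(b_z)_{z\in\mathcal N_j}$ is a function $\sum_zb_za_z$, where $\operatorname{supp}a_z\subset B(z,3r_j)$ and $\|a_z\|_{\ell,r_j}\le1$.

\begin{definition}[model class $B^s_{p,q}$]\label{def:B}
Let $0<p,q\le\infty$ and $d(1/p-1)_+<s<\ell$. We set
\[
\|f\|_{B^s_{p,q}}:=\inf\bigl\|\bigl(r_j^{d/p-s}\|b_j\|_p\bigr)_{j\ge0}\bigr\|_q ,
\]
where the infimum is over the expansions $f=\sum_jf_j$ in $L^1(\rho)$ into layers $f_j$ of level $j$ with coefficients $b_j$. For a sequence $\beta=(\beta_i)_{i\ge1}$ we set
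\[
\|\beta\|_{b^s_{p,q}}:=\bigl\|\bigl(2^{m(s+d/2-d/p)}\|(\beta_i)_{2^{md}\le i<2^{(m+1)d}}\|_p\bigr)_{m\ge0}\bigr\|_q .
\]
\end{definition}

The first formula is the atomic description \cite{FJ} of the usual Besov space. Small values of $p$ allow nonuniform regularity. When $s>d/p$ the expansion converges uniformly, and $f$ denotes its continuous sum. The second formula involves no manifold. Up to equivalence, it is the Besov norm on the torus $\mathbb T^d$ in a smooth Daubechies basis ordered by scale. Its balls are the \emph{Besov bodies}.

\begin{proposition}\label{prop:besov}
For $s,p,q$ as in Definition~\ref{def:B}, the wavelets of Theorem~\ref{thm:wav} satisfy:
\begin{enumerate}
\item $\|\sum_i\beta_i\psi_i\|_{B^s_{p,q}}\lesssim\|\beta\|_{b^s_{p,q}}$;
\item $\|\beta(f)\|_{b^s_{p,q}}\lesssim\|f\|_{B^s_{p,q}}$ if $s>d/p$;
\item $\|\beta(f)\|_{b^s_{p,q}}\asymp\|f\|_{B^s_{p,q}}$ if $\mu=\rho$ and $h=0$.
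\end{enumerate}
\end{proposition}

The following is our main statistical result.

\begin{theorem}\label{thm:red}
For every $\nu>0$ there are $C_\nu$ and $n_0$ such that, for $n\ge n_0$ and $h:=(C_\nu\log n/n)^{1/d}$, the following holds on an event $\Omega_n$ that depends only on the covariates and has probability at least $1-n^{-\nu}$. Theorem~\ref{thm:wav} applies to $\mu=\rho_n$ and gives $N\asymp n/\log n$ wavelets, with these properties.
\begin{enumerate}
\item \textnormal{Noise.} Algorithm~\ref{alg} computes $Y_i=\ip y{\psi_i}_{\rho_n}$. If $\zeta_1\sim\mathcal N(0,\sigma^2)$, then conditionally on the covariates
\[
Y_i=\beta_i(f)+\frac\sigma{\sqrt n}\,\xi_i,\qquad\xi_1,\dots,\xi_N\text{ i.i.d. }\mathcal N(0,1).
\]
\item \textnormal{Loss.} For $m\le N$ and $\beta\in\R^m$,
\[
\Bigl|\,\Bigl\|\sum_{i\le m}\beta_i\psi_i\Bigr\|_\rho^2-\|\beta\|_2^2\Bigr|\le\min\Bigl\{\frac12,\ C\Bigl(\frac{m\log n}n\Bigr)^{\frac1{d+2}}\Bigr\}\|\beta\|_2^2 .
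\]
\item \textnormal{Model classes.} For $d/p<s<\ell$ and $0<q\le\infty$,
\[
\{\beta\in\R^N:\|\beta\|_{b^s_{p,q}}\le C^{-1}\}\subset\{\beta(f):\|f\|_{B^s_{p,q}}\le1\}\subset\{\beta\in\R^N:\|\beta\|_{b^s_{p,q}}\le C\}.
\]
\item \textnormal{Remainder.} Let $d/p<s<\ell$ and $1\le v\le\infty$, and let $t\ge0$ be an integer with $s':=s-t-(d/p-d/v)_+>0$. Then
\[
\Bigl\|f-\sum_{i\le N}\beta_i(f)\psi_i\Bigr\|_{W^{t,v}}\lesssim\lognn^{s'/d}\|f\|_{B^s_{p,\infty}} .
\]
\end{enumerate}
\end{theorem}

The reduction works in both directions. Any estimator $\hat\beta$ for the sequence model gives an estimator $\sum_i\hat\beta_i\psi_i$ on $\M$. Its $L^2(\rho)$ error is comparable to $\|\hat\beta-\beta(f)\|_2$, up to the remainder in (d), which in this loss is $o(n^{-s/(2s+d)})$. Conversely, if $f=\sum_i\beta_i\psi_i$ and the noise is Gaussian, the component of $y$ orthogonal to the wavelets is pure noise, independent of $Y$. Conditionally on the covariates, the sequence model is then a submodel of the regression model.

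The depth $h\asymp(\log n/n)^{1/d}$ cannot be improved. Parts (a)--(c) of Theorem~\ref{thm:wav} force every point of $\M$ to lie within $O(r_J)$ of the sample, and a random sample leaves holes of radius of order $(\log n/n)^{1/d}$.

\subsection{Adaptive thresholding}

We now apply the reduction to soft thresholding, following the analysis of \cite{DJKP}. Say that $f$ has \emph{regularity $s\in(0,\ell+1]$ at $x$ with constant $M$} if there is $F$ with $\|F\|_{C^{\ell+1}}\le M$ and $|f(x')-F(x')|\le M|x'-x|^s$ for all $x'\in\M$. In the next theorem and its proof, constants may also depend on $M$ and $\sigma$.

\begin{theorem}\label{thm:thr}
Let $\nu>0$ and $n\ge n_0$, and let $f$ be measurable with $\sup|f|\le M$. With probability at least $1-4n^{-\nu}$, the output of Algorithm~\ref{alg} satisfies all the following bounds simultaneously.
\begin{enumerate}
\item If $\|f\|_{B^s_{p,\infty}}\le M$ and $d(1/p-1)_+<s<\ell$, then
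\[
\|\hat f-f\|_\rho^2\lesssim\lognn^{\min\left\{\frac{2s}{2s+d},\,\frac{sp}d\right\}},
\]
with an additional factor $\log n$ if $s=d/p-d/2$.
\item If $\|f\|_{B^s_{p,\infty}}\le M$ and $s,p,t,v,s'$ are as in Theorem~\ref{thm:red}(d), then
\[
\|\hat f-f\|_{W^{t,v}}\lesssim\lognn^{\min\left\{\frac{s-t}{2s+d},\,\frac{s'}{2s+d-2d/p}\right\}},
\]
with an additional factor $\log n$ if $(2s+d)p=(2t+d)v<\infty$.
\item At every $x\in\M$ where $f$ has regularity $s\in(0,\ell+1]$ with constant $M$,
\[
|\hat f(x)-f(x)|\lesssim\lognn^{\frac s{2s+d}} .
\]
\end{enumerate}
\end{theorem}

The estimator does not use $s,p,t,v$ or $M$. The exponents in (b) are the minimax exponents on a known cube \cite{DJKP,DeJu}, and the logarithm in (c) is the usual price of pointwise adaptation \cite{Lep}. Part (a) allows discontinuous functions. For $d,\ell\ge2$ and $s=p=1$ it gives the exponent $1/d$ for all bounded functions of bounded variation, which is again the Euclidean minimax exponent \cite{ALM}. This includes the indicators of smooth domains considered in \cite{LMV}.

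\section{Computational considerations}\label{sec:cost}

We count real arithmetic operations on the event $\Omega_n$. There are $O(\log n)$ levels.

\medskip\noindent\textit{Tree construction.}
Build $Z_{j+1}$ from $Z_j$ by scanning the sample and adding every point at distance at least $r_{j+1}$ from those already chosen. Attach each point of $Z_{j+1}$ to a nearest point of $Z_j$, and each sample point to a nearest point of $Z_J$. Let $C_{j,z}$ be the set of sample points descending from $z$. A point is within $r_j/(1-\delta)$ of its ancestor in $Z_j$. If $|x-z|\le r_j/4$, the ancestor of $x$ in $Z_{j+1}$, or $x$ itself if $j=J$, is within $r_j/4+r_j/11<r_j/2$ of $z$, and so is attached to $z$. This proves \eqref{eq:cells}. For each sample point we keep the list of centers in $Z_j$ within distance $Cr_j$. It has bounded length by \eqref{eq:pack}, and all relevant centers of the next level are children of its members. The cost is $O(Dn)$ per level. The $O(1)$ charts cost $O(Dn)$ in total.

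\medskip\noindent\textit{Rotations.}
For each $z\in Z_j$, the construction in Section~\ref{sec:one} performs a bounded number of linear operations on vectors supported in $B(z,Cr_j)$. These balls have bounded overlap. Including the evaluation of the bumps, the cost is $O(Dn)$ per level.

\medskip\noindent\textit{Transform.}
The map $U_J$ is a product of Householder reflections whose supports have total size $O(n)$. For $j<J$, the maps $U_j$ and $\Pi_j|_{E_{j+1}}$ have $O(r_j^{-d})$ nonzero entries in the cell bases. The transform and its inverse therefore cost $O(n)$.

\medskip\noindent\textit{Prediction.}
The value of $K_Jg$ at a new point of $\M$ involves $O(1)$ bumps and polynomials, which are found by descending the tree in time $O(D\log n)$.

\medskip
Altogether, Algorithm~\ref{alg} costs $O(Dn\log n)$, and each further vector of labels on the same covariates costs $O(n)$.

\section{Proofs}\label{sec:proofs}

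Section~\ref{sec:one} constructs the rotation at one scale, and Section~\ref{sec:cascade} composes the scales. The statistical results follow in the remaining sections.

\subsection{Rotation at one scale}\label{sec:one}

Call a linear map \emph{local at scale $r$} if its output at $x$ depends only on its input on $B(x,Cr)$.

\begin{proposition}\label{prop:one}
There are $\varepsilon\in(0,1/32]$ and $C_0$, depending only on $d,\ell,\theta_1,\theta_2$, such that the following holds if $C_*>1/\varepsilon$ and $\delta\le\varepsilon/4$. For each $j\le J$ there are a linear map $K_j:E_j\to C^k(\M)$ and an orthogonal map $U_j$ of $E_{j+1}$, both local at scale $r_j$, such that:
\begin{enumerate}
\item $\Pi_{j+1}K_jf=U_jf$ for $f\in E_j$;
\item $\|K_jf\|_{k,r_j}\le C_0\|f\|_X$ for $f\in E_j$, and $K_j1=1$;
\item $\|K_j\Pi_jF-F\|_{m,r_j}\le C_0r_j^m\|F\|_{C^m}$ for $1\le m\le k$.
\end{enumerate}
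\end{proposition}

\begin{proof}
No constant in this proof depends on $\delta$. Write $r=r_j$, $Z=Z_j$, $C_z=C_{j,z}$, $w_z=w_{z,r}$ and $\Pi'=\Pi_{j+1}$. Functions on $X$ are extended to $\M$ by zero.

\medskip\noindent\emph{Step 1: smoothing.}
For $z\in Z$ let $L_z$ be the orthogonal projection of $L^2(w_z\mu)$ onto $\Pol_z$. By Lemma~\ref{lem:poly}(a) and (A2),
\begin{equation}\label{eq:L}
\|L_zg\|_{k,r,B(z,4r)}\lesssim r^{-d/2}\|g\|_{w_z\mu}\lesssim\|g\|_X .
\end{equation}
By \eqref{eq:pack}, greedy coloring splits $Z$ into $T\lesssim1$ classes $Z^1,\dots,Z^T$, in each of which the points are more than $6r$ apart. Bumps in one class have disjoint supports. Put $\omega_t:=\sum_{z\in Z^t}w_z$. For bounded $f$ define
\begin{equation}\label{eq:rec}
f_0:=f,\qquad f_t:=(1-\omega_t)f_{t-1}+\sum_{z\in Z^t}w_zL_zf_{t-1},\qquad Af:=f_T .
\end{equation}
By \eqref{eq:L}, $\|f_t\|_X\lesssim\|f\|_X$. Every point of $\M$ is within $r+h\le2r$ of $Z$, so $\prod_t(1-\omega_t)=0$ on $\M$. Unrolling the recursion therefore gives
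\[
Af=\sum_{t=1}^T\ \prod_{u>t}(1-\omega_u)\sum_{z\in Z^t}w_zL_zf_{t-1}.
\]
Hence $Af$ depends only on $f|_X$, belongs to $C^k(\M)$, and satisfies
\begin{equation}\label{eq:A}
\|Af\|_{k,r}\lesssim\|f\|_X .
\end{equation}
Also, $f_t(x)$ depends only on $f$ on $B(x,6tr)$.

\medskip\noindent\emph{Step 2: the lost energy.}
For $z\in Z^t$ put $\Delta_z:=f_{t-1}-L_zf_{t-1}$, so that $f_t=f_{t-1}-\sum_{z\in Z^t}w_z\Delta_z$. By the definition of $L_z$, we have $\int w_z\Delta_zf_{t-1}\,d\mu=\int w_z\Delta_z^2\,d\mu$. Thus
\[
\|f_{t-1}\|_\mu^2-\|f_t\|_\mu^2=\sum_{z\in Z^t}\int(2w_z-w_z^2)\Delta_z^2\,d\mu .
\]
Define linear maps with values in $L^2(\mu)\oplus L^2(\mu)$ by
\[
R_zf:=\Bigl(\sqrt{2w_z-w_z^2}\;\Delta_z,\ \ (Af-\Pi'Af)\one_{C_z}\Bigr).
\]
Summing over $t$ and applying Pythagoras' theorem to $\Pi'$, we obtain
\begin{equation}\label{eq:energy}
\|f\|_\mu^2=\|\Pi'Af\|_\mu^2+\sum_{z\in Z}\|R_zf\|^2 .
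\end{equation}
The projection $\Pi'$ commutes with multiplication by $\one_{C_z}$. Hence $\|R_zf\|\lesssim r^{d/2}\|f\|_X$, and $R_zf$ depends only on $f$ on $B_z:=B(z,(6T+3)r)$. By \eqref{eq:pack} there is an integer $\Lambda\lesssim1$ that bounds the dimension of $E_j|_{B_z}$ for all $z$. In particular $\dim R_zE_j\le\Lambda$.

\medskip\noindent\emph{Step 3: room for the lost energy.}
Fix $\varepsilon\le1/32$ with $\theta_2^{-2}(80\varepsilon)^{-d}\ge4\Lambda$. Since $\varepsilon r>h$, (A2) shows that a maximal $10\varepsilon r$-separated subset of $X\cap B(z,r/8)$ has at least $4\Lambda$ points. Choose $4\Lambda$ of them, and let $\mathcal A_z$ be the span of the bumps $w_{x,\varepsilon r}$ centered there.

The function $\Pi'w_{x,\varepsilon r}$ equals $1$ on $X\cap B(x,\varepsilon r)$ and vanishes outside $B(x,4\varepsilon r)\subset B(z,r/4)$. For $j=J$ this holds because $\Pi'$ is the identity. For $j<J$ it holds because $\Pi'$ reproduces constants on each cell of level $j+1$, and these cells have diameter at most $4\delta r\le\varepsilon r$. The balls $B(x,4\varepsilon r)$ are pairwise disjoint, also across different $z$. Therefore
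\begin{equation}\label{eq:anc}
\|a\|_{k,r}\lesssim r^{-d/2}\|\Pi'a\|_\mu,\qquad a\in\mathcal A_z .
\end{equation}
In particular, $\ip{\Pi'a}{\Pi'a'}_\mu$ is an inner product on $\mathcal A_z$.

The conditions
\begin{equation}\label{eq:perp}
\ip{\Pi'a}f_\mu=\ip{\Pi'a}{Af}_\mu=0\qquad\text{for all }f\in E_j
\end{equation}
involve only $f|_{B_z}$, so they amount to at most $2\Lambda$ linear equations. Their solutions in $\mathcal A_z$ thus contain two orthogonal subspaces $\mathcal A_z'$ and $\mathcal A_z''$ of dimension $\Lambda$. Choose linear isometries $\iota_z:R_zE_j\to\mathcal A'_z$, and set
\[
K_jf:=Af+\sum_{z\in Z}\iota_zR_zf,\qquad f\in E_j .
\]
This map is local. The bound in (b) follows from \eqref{eq:A}, \eqref{eq:anc} and $\|R_zf\|\lesssim r^{d/2}\|f\|_X$. Since $A1=1$ and $R_z1=0$, we have $K_j1=1$. After applying $\Pi'$, the summands in $K_jf$ are mutually orthogonal, by \eqref{eq:perp} and the disjointness of supports. So \eqref{eq:energy} says that $\Pi'K_j:E_j\to E_{j+1}$ is an isometry.

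\medskip\noindent\emph{Step 4: two reflections.}
Let $e$ run over the cell basis of $E_j$, and put $e':=\Pi'K_je$. At most $\Lambda$ of the $e$ are supported in a given $C_z$. Assign to them orthonormal vectors $e''\in\Pi'\mathcal A''_z$. Each of the families $(e)$, $(e')$, $(e'')$ is orthonormal, and the third is orthogonal to the other two. Hence
\[
H_1:=I-\sum_e\ip\cdot{e-e''}_\mu(e-e''),\qquad H_2:=I-\sum_e\ip\cdot{e'-e''}_\mu(e'-e'')
\]
are orthogonal reflections of $E_{j+1}$, with $H_1e=e''$ and $H_2e''=e'$. Both are local. The map $U_j:=H_2H_1$ satisfies (a).

\medskip\noindent\emph{Step 5: action on smooth functions.}
Let $\eta:=r^m\|F\|_{C^m}$. With $P$ from Lemma~\ref{lem:poly}(b) we have $L_zF-F=L_z(F-P)-(F-P)$, so \eqref{eq:L} gives
\begin{equation}\label{eq:LF}
\|L_zF-F\|_{m,r,B(z,4r)}\lesssim\eta .
\end{equation}
Let $F_t$ be the sequence \eqref{eq:rec} started at $F$. Then
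\[
F_t-F=(1-\omega_t)(F_{t-1}-F)+\sum_{z\in Z^t}w_z\bigl[L_z(F_{t-1}-F)+(L_zF-F)\bigr],
\]
and by induction $\|F_t-F\|_{m,r}\lesssim\eta$. Now let $f:=\Pi_jF$. By \eqref{eq:Pi}, $\|f-F\|_X\lesssim\eta$. Applying Step 1 to $f-F$, we get
\[
\|f_t-F\|_X\lesssim\eta,\qquad\|Af-F\|_{m,r}\lesssim\eta .
\]
By \eqref{eq:L} and \eqref{eq:LF}, the function $\Delta_z=(I-L_z)(f_{t-1}-F)+(F-L_zF)$ is $O(\eta)$ on $X\cap B(z,3r)$. Since $f\in E_{j+1}$, we also have
\[
\|(Af-\Pi'Af)\one_{C_z}\|_\mu\le\|(Af-f)\one_{C_z}\|_\mu\lesssim r^{d/2}\eta .
\]
Thus $\|R_zf\|\lesssim r^{d/2}\eta$, and $\|\iota_zR_zf\|_{k,r}\lesssim\eta$ by \eqref{eq:anc}. This proves (c).
\end{proof}

\subsection{Proof of Theorem \ref{thm:wav}}\label{sec:cascade}

Fix $r_0$ and $C_*$ as required by Lemma~\ref{lem:poly} and Proposition~\ref{prop:one}. Then fix $\delta\le\varepsilon/4$ with
\[
(1+C_0)\,\delta\le1/2 .
\]
This is possible because $C_0$ does not depend on $\delta$. From here on, constants may depend on $\delta$.

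\medskip\noindent\emph{The cascade.}
Let $1\le m\le k$ and $F\in C^m(\M)$. Put $F^{(0)}:=F$ and $F^{(u+1)}:=K_{j+u}\Pi_{j+u}F^{(u)}$, as long as $j+u\le J$. Since $\|\cdot\|_{C^m}\le r^{-m}\|\cdot\|_{m,r}$ for $r\le1$, Proposition~\ref{prop:one}(c) gives $\|F^{(u)}\|_{C^m}\le(1+C_0)^u\|F\|_{C^m}$. Using it once more,
\[
\|F^{(u+1)}-F^{(u)}\|_{m-1,r_j}\le\delta^{-u(m-1)}\,C_0(\delta^ur_j)^m(1+C_0)^u\|F\|_{C^m}\le2^{-u}C_0r_j^m\|F\|_{C^m}.
\]
Let $Q_jF$ be the last term of the sequence if $J<\infty$, and its limit otherwise. Then $Q_j$ is local at scale $r_j$, $Q_j1=1$, and
\begin{equation}\label{eq:Q}
\|Q_jF-F\|_{m-1,r_j}\le2C_0r_j^m\|F\|_{C^m}.
\end{equation}
Define $S_j:=Q_{j+1}K_j:E_j\to C^\ell(\M)$, where $Q_{J+1}$ is the identity. This map is local at scale $r_j$. By Proposition~\ref{prop:one}(b) and \eqref{eq:Q} with $m=k$,
\begin{equation}\label{eq:S}
\|S_jf\|_{\ell,r_j}\lesssim\|f\|_X .
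\end{equation}
By construction $Q_j=S_j\Pi_j$. Proposition~\ref{prop:one}(a) then gives, pointwise on $\M$,
\begin{equation}\label{eq:ref}
S_jf=S_{j+1}\Pi_{j+1}K_jf=S_{j+1}U_jf,\qquad f\in E_j,\quad j<J .
\end{equation}

\medskip\noindent\emph{Each $S_j$ is an isometry into $L^2(\mu)$.}
If $J<\infty$, then $S_J=K_J$ agrees with $U_J$ $\mu$-almost everywhere, and the claim follows from \eqref{eq:ref}. If $J=\infty$, let $G_i:=K_i\Pi_i\cdots K_{j+1}\Pi_{j+1}K_jf$. Then $\Pi_{i+1}G_i=U_i\cdots U_jf$ has norm $\|f\|_\mu$. Moreover $G_i\to S_jf$ uniformly, and $\Pi_{i+1}S_jf\to S_jf$ by \eqref{eq:Pi}. Hence $\Pi_{i+1}G_i\to S_jf$ in $L^2(\mu)$, and $\|S_jf\|_\mu=\|f\|_\mu$.

\medskip\noindent\emph{The wavelets.}
Put $V_j:=S_jE_j$. Since $U_j$ maps $E_{j+1}$ onto itself, \eqref{eq:ref} gives the orthogonal decomposition
\[
V_{j+1}=V_j\oplus S_{j+1}U_j(E_{j+1}\ominus E_j),\qquad j<J .
\]
Let the block $I_0$ index the functions $S_0e$, with $e$ in the cell basis of $E_0$. Let $I_{j+1}$ index the functions $S_{j+1}U_je$, with $e$ in the cell basis of $E_{j+1}\ominus E_j$. These functions are orthonormal, and $\dim V_j=\dim E_j\asymp r_j^{-d}$.

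By Lemma~\ref{lem:poly}(a), a unit vector $g\in E_j$ with $j\le J$ has $\|g\|_X\lesssim r_j^{-d/2}$. Together with \eqref{eq:S}, locality and \eqref{eq:pack}, this shows that each block is localized. The same applies to the image under $S_j$ of the cell basis of $E_j$, which proves (b). For (c), take $G=Q_jF\in V_j$, and note that $1=Q_01\in V_0$. If $h=0$, completeness follows from (c), because $C^1(\M)$ is dense in $L^2(\mu)$. \qed

\subsection{Proof of Proposition \ref{prop:besov}}\label{sec:besov}

Normalize the coefficients by $c_j:=(r_j^{-d/2}\beta_i)_{i\in I_j}$, and write $c_j(f)$ when $\beta=\beta(f)$. We have $i\asymp r_j^{-d}$ for $i\in I_j$. So each $I_j$ meets boundedly many dyadic blocks, and conversely, which gives
\begin{equation}\label{eq:seq}
\|\beta\|_{b^s_{p,q}}\asymp\bigl\|\bigl(r_j^{d/p-s}\|c_j\|_p\bigr)_j\bigr\|_q .
\end{equation}
The following estimates are proved in Appendix~\ref{app}.

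\begin{lemma}\label{lem:layer}
Let $g$ be a layer of level $l$ with coefficients $b$.
\begin{enumerate}
\item For $0<p\le\infty$ and $j\le J$,
\[
\|c_j(g)\|_p\lesssim\|b\|_p\cdot
\begin{cases}(r_j/r_l)^{\ell-d/p},&l\le j,\\ (r_l/r_j)^{d/\max(p,1)},&j<l\le J,\\ 1,&l>J.\end{cases}
\]
\item If $J<\infty$, $1\le v\le\infty$ and $0\le t\le\ell-1$, then
\[
\|g-P_Jg\|_{W^{t,v}}\lesssim\|b\|_v\cdot
\begin{cases}r_J^{\ell-t}\,r_l^{d/v-\ell},&l\le J,\\ r_l^{d/v-t}+r_J^{d/v-t},&l>J.\end{cases}
\]
\end{enumerate}
\end{lemma}

For part (a) of the proposition, multiply $\sum_{i\in I_j}\beta_i\psi_i$ by the partition of unity $w_{z,r_j}/\sum_{z'\in\mathcal N_j}w_{z',r_j}$. This exhibits it as a layer of level $j$, whose coefficient $b_z$ is a constant times the largest $|c_{j,i}|$ with $|z_i-z|\le Cr_j$. Hence
\begin{equation}\label{eq:tolayer}
\|b\|_u\lesssim\|c_j\|_u\qquad\text{for every }0<u\le\infty,
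\end{equation}
and (a) follows from \eqref{eq:seq}.

For (b), let $f=\sum_lf_l$ be an expansion into layers, and put $\alpha_l:=r_l^{d/p-s}\|b_l\|_p$. By Lemma~\ref{lem:layer}(a),
\[
r_j^{d/p-s}\|c_j(f_l)\|_p\lesssim\delta^{\lambda|j-l|}\alpha_l ,
\]
where $\lambda=\min\{\ell-s,\ s-d(1/p-1)_+\}>0$ for $l\le J$, and $\lambda=s-d/p$ for $l>J$. Sum over $l$, using the $p$-triangle inequality if $p<1$. Convolution with a geometrically decaying sequence is bounded on every $\ell^u$, $0<u\le\infty$. Therefore
\begin{equation}\label{eq:analysis}
\|\beta(f)\|_{b^s_{p,q}}\lesssim\|\alpha\|_q\qquad\text{if $s>d/p$, or if there are no layers of level $l>J$.}
\end{equation}
This proves (b), and also one inequality in (c). In case (c), the $P_j$ are uniformly bounded on $L^1(\rho)$ by \eqref{eq:P}, and converge to the identity on $C^1(\M)$ by Theorem~\ref{thm:wav}(c). So $P_jf\to f$ in $L^1(\rho)$, and the other inequality follows from (a). \qed

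\subsection{Proof of Theorem \ref{thm:red}}

For $0<\eta\le1$ fix the Voronoi partition $\mathcal W_\eta$ of $\M$ generated by a maximal $\eta$-separated set. Its cells have diameter at most $2\eta$ and contain balls of radius $\eta/3$. So each has $\rho$-measure $\gtrsim\eta^d$, and there are $O(\eta^{-d})$ of them. If $n\eta^d\ge\log n$, Bernstein's inequality and a union bound show that, with probability at least $1-n^{-\nu-1}$,
\begin{equation}\label{eq:conc}
|\rho_n(W)-\rho(W)|\lesssim\sqrt{\frac{\log n}{n\eta^d}}\;\rho(W)\qquad\text{for all }W\in\mathcal W_\eta .
\end{equation}
Let $\Omega_n$ be the event that \eqref{eq:conc} holds for $\eta=h/4$ and for
\[
\eta=\eta_j:=\kappa_jr_j,\qquad\kappa_j:=\Bigl(\frac{\log n}{nr_j^d}\Bigr)^{\frac1{d+2}}\le C_\nu^{-\frac1{d+2}},\qquad0\le j\le J .
\]
For $\eta=\eta_j$ the square root in \eqref{eq:conc} equals $\kappa_j$. There are $O(\log n)$ scales, so $\Omega_n$ has probability at least $1-n^{-\nu}$ for large $n$.

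If $C_\nu$ is large, then $\rho_n(W)/\rho(W)\in[1/2,2]$ for all $W\in\mathcal W_{h/4}$. For $r>h$, the cells meeting $B(x,r/2)$ lie in $B(x,r)$, and those meeting $B(x,r)$ lie in $B(x,2r)$. So $\rho_n$ is regular down to $h$ with constant $2^{d+1}\theta_2$. For large $n$, Theorem~\ref{thm:wav} applies, with $N\asymp r_J^{-d}\asymp n/\log n$.

\medskip\noindent(a) The covariates are almost surely distinct, so $y$ is an element of $L^2(\rho_n)$. By \eqref{eq:ref}, the vectors in Algorithm~\ref{alg} are $y^{(j)}=S_j^*y$. Hence $Y_i=\ip y{\psi_i}_{\rho_n}$. The wavelets are orthonormal in $L^2(\rho_n)$ and depend only on the covariates, which gives the stated law.

\medskip\noindent(b) Let $m\in I_j$, so that $r_j^{-d}\asymp m$. Expand $G:=\sum_{i\le m}\beta_i\psi_i$ in the localized basis of $V_j$, with centers $z_e$, as $G=\sum_e\alpha_e\phi_e$. Then $\|G\|_{\rho_n}=\|\alpha\|_2=\|\beta\|_2$. Put
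\[
G^*(x):=r_j^{-d/2}\sum_{e:\,|z_e-x|\le C'r_j}|\alpha_e|
\]
for a large constant $C'$. By bounded overlap, $\|G^*\|_\rho\lesssim\|\beta\|_2$. If $x\in W\in\mathcal W_{\eta_j}$, then $\sup_W|G|\lesssim G^*(x)$. The mean value theorem along $\gamma_x$ also gives $\operatorname{osc}_WG\lesssim\kappa_jG^*(x)$. Therefore
\[
\Bigl|\int G^2\,d(\rho_n-\rho)\Bigr|\le\sum_W\Bigl(|\rho_n(W)-\rho(W)|\sup_WG^2+\rho(W)\operatorname{osc}_WG^2\Bigr)\lesssim\kappa_j\|\beta\|_2^2 .
\]
The implied constant does not depend on $C_\nu$. Enlarging $C_\nu$ makes the last bound at most $\|\beta\|_2^2/2$.

\medskip\noindent(c) This follows from Proposition~\ref{prop:besov}(a,b) and the identity $\beta(\sum_i\beta_i\psi_i)=\beta$.

\medskip\noindent(d) Replacing $v$ by $\max(v,p)$ does not decrease the norm and leaves $s'$ unchanged, so assume $v\ge p$. Let $\|f\|_{B^s_{p,\infty}}\le1$. Then $f$ has an expansion with $\|b_l\|_v\le\|b_l\|_p\lesssim r_l^{s-d/p}$. Since $t<s<\ell$, Lemma~\ref{lem:layer}(b) applies and gives
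\[
\|f-P_Jf\|_{W^{t,v}}\lesssim r_J^{\ell-t}\sum_{l\le J}r_l^{s'+t-\ell}+\sum_{l>J}\bigl(r_l^{s'}+r_J^{d/v-t}r_l^{s-d/p}\bigr)\lesssim r_J^{s'} .
\]
The last step uses $s'+t<\ell$, $s'>0$ and $s>d/p$. \qed

\subsection{Proof of Theorem \ref{thm:thr}}

On $\Omega_n$, conditionally on the covariates, each $Y_i-\beta_i(f)$ is sub-Gaussian with variance proxy $\sigma^2/n$. Since $N\le n$, all of them are at most $\tau$ in absolute value, except with probability $2n^{-\nu}$. In that case soft thresholding satisfies
\begin{equation}\label{eq:soft}
|\hat\beta_i-\beta_i(f)|\le\min\{|\beta_i(f)|,2\tau\}\qquad\text{for all }i\le N .
\end{equation}
We work on this event. Recall that $\hat f=\sum_i\hat\beta_i\psi_i$. Put $\epsilon_n:=\sqrt{\log n/n}\asymp\tau$ and $r':=\epsilon_n^{2/(2s+d)}$, and note that $r_J\asymp\epsilon_n^{2/d}$.

\medskip\noindent(a) By H\"older's inequality we may assume $p\le2$. Expand $f$ in the complete basis that Theorem~\ref{thm:wav} gives for $\rho$. Write $f=f'+f''$, where $f'$ collects the levels $l\le J$. Both functions are deterministic, and they are bounded by a constant, by \eqref{eq:P}. By Proposition~\ref{prop:besov}(c) and the boundedness of $f$, the normalized coefficients in this basis satisfy $\|c_l\|_p\lesssim r_l^{s-d/p}$ and $\|c_l\|_\infty\lesssim1$. Hence $r_l^d\|c_l\|_2^2\lesssim r_l^{sp}$, and $\|f''\|_\rho^2\lesssim r_J^{sp}$. By Bernstein's inequality, except with probability $n^{-\nu}$,
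\[
\|f''\|_{\rho_n}^2\lesssim\|f''\|_\rho^2+\epsilon_n^2\lesssim r_J^{sp}+\epsilon_n^2 .
\]

We return to the empirical wavelets. By \eqref{eq:tolayer}, $f'$ is a sum of layers of levels $l\le J$ with $\|b_l\|_p\lesssim r_l^{s-d/p}$ and $r_l^{d/2}\|b_l\|_2\lesssim r_l^{sp/2}$. Lemma~\ref{lem:layer}(b) and \eqref{eq:analysis} give
\[
\|f'-P_Jf'\|_\rho\lesssim\sum_{l\le J}(r_J/r_l)^\ell\,r_l^{sp/2}\lesssim r_J^{sp/2},\qquad\|\beta(f')\|_{b^s_{p,\infty}}\lesssim1 .
\]
Split $\hat f-f=(\hat f-P_Jf)+P_Jf''+(P_Jf'-f')-f''$. Theorem~\ref{thm:red}(b), \eqref{eq:soft} and Bessel's inequality $\|\beta(f'')\|_2\le\|f''\|_{\rho_n}$ yield
\[
\|\hat f-f\|_\rho^2\lesssim\sum_{i\le N}\min\{\beta_i(f')^2,\epsilon_n^2\}+r_J^{sp}+\epsilon_n^2 .
\]
The block $I_j$ contributes at most a constant times
\[
\min\bigl\{\epsilon_n^2r_j^{-d},\ \epsilon_n^{2-p}r_j^{p(s+d/2-d/p)}\bigr\}.
\]
Use the first bound when $r_j\ge r'$ and the second otherwise. Both equal $\epsilon_n^{4s/(2s+d)}$ at $r'$, and the second is of order $\epsilon_n^{2sp/d}\asymp r_J^{sp}$ at $r_J$. The sums are geometric unless $s=d/p-d/2$, in which case there are $O(\log n)$ equal terms. This proves (a).

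\medskip\noindent(b) As before we may assume $v\ge p$, and we read $p/v$ as $1$ if both are infinite. By Theorem~\ref{thm:red}(c), $\|c_j(f)\|_p\lesssim r_j^{s-d/p}$. By \eqref{eq:soft}, the vector $e_j$ of normalized errors at level $j$ therefore satisfies $\|e_j\|_\infty\lesssim\epsilon_nr_j^{-d/2}$ and $\|e_j\|_p\lesssim r_j^{s-d/p}$. It has $O(r_j^{-d})$ entries. By localization, its contribution to $\|\hat f-P_Jf\|_{W^{t,v}}$ is at most a constant times
\[
r_j^{d/v-t}\|e_j\|_v\lesssim\min\Bigl\{\epsilon_nr_j^{-t-d/2},\ \ r_j^{-t+sp/v}\bigl(\epsilon_nr_j^{-d/2}\bigr)^{1-p/v},\ \ r_j^{s'}\Bigr\}.
\]
Let $r'':=\epsilon_n^{2/(2s+d-2d/p)}\le r'$. Use the first bound for $r_j\ge r'$, the second for $r''<r_j<r'$, and the third for $r_j\le r''$. The first two equal $(r')^{s-t}$ at $r'$, and the last two equal $(r'')^{s'}$ at $r''$. Summing geometric series gives $O((r')^{s-t}+(r'')^{s'})$. The exception is when the second bound does not depend on $r_j$. This happens exactly when $(2s+d)p=(2t+d)v<\infty$, and costs a factor $\log n$. Finally, Theorem~\ref{thm:red}(d) bounds the remainder by a constant times $r_J^{s'}$, and $r_J\lesssim r''$ because $s>d/p$.

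\medskip\noindent(c) Let $F$ be as in the definition of regularity at $x$. At most $C$ wavelets of each level are nonzero at $x$. For these, \eqref{eq:mom} applied to $F$ and the bound on $f-F$ give $|\beta_i(f)|\lesssim r_j^{s+d/2}$. By \eqref{eq:P} and Theorem~\ref{thm:wav}(c),
\[
|P_Jf(x)-f(x)|\le|P_J(f-F)(x)|+|P_JF(x)-F(x)|\lesssim r_J^s .
\]
Hence \eqref{eq:soft} gives
\[
|\hat f(x)-f(x)|\lesssim\sum_{j\le J}\min\{\epsilon_nr_j^{-d/2},r_j^s\}+r_J^s\lesssim(r')^s .
\]
The exceptional events have total probability at most $4n^{-\nu}$ and do not depend on $s,p,t,v$ or $x$. \qed

\appendix
\section{Additional proofs}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:poly}]
Let $z\in Z_0$ and $R:=100r_0$, so that $h\le R/400$. We first show that $\pi_z$ is a chart. Given a subspace of dimension less than $d$, pick a unit vector $u\in T_z\M$ orthogonal to it. The point $\gamma_z(Ru/2)$ is within $\theta_1R^2$ of $z+Ru/2$, and within $h$ of some $x'\in X$. For small $r_0$ we get $x'\in B(z,R)$ and $\ip{x'-z}u\ge R/4$. So each $v_i$ is at distance at least $R/4$ from the span of the previous ones. Since $|v_i|\le R$, the least singular value of the matrix $[v_1\cdots v_d]$ is $\gtrsim R$. Each $v_i$ is within $\theta_1R^2$ of $T_z\M$. Hence the largest principal angle between their span and $T_z\M$ is $O(R)$.

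It follows that, on the ball of radius $R$, the differential of $\pi_z\circ\gamma_z$ is within $O(R)$ of a fixed isometry. For small $r_0$, the inverse function theorem shows that $\pi_z$ is a $C^k$ chart on $B(z,R)$ that changes distances by a factor between $1/2$ and $1$. It also shows that, for $x\in B(z,2r_0)$ and $r\le8r_0$, the set $\pi_z(B(x,r))$ contains the Euclidean ball of radius $r/2$ about $\pi_z(x)$. For $x'\in B(z,R/2)$, the transition map $\pi_z\circ\gamma_{x'}$ and its local inverse have bounded derivatives up to order $k$, at $0$ and at $\pi_z(x')$ respectively. By the chain rule, for $m\le k$ and $r\le1$,
\[
\max_{i\le m}r^i|\nabla^iF|(x')\asymp\max_{i\le m}r^i\|D^i(F\circ\pi_z^{-1})(\pi_z(x'))\| .
\]
Part (b) now follows from Taylor's formula of degree $m-1$ on the Euclidean ball of radius $4r$ about $\pi_z(x)$.

For (a), normalize $\|P\|_{k,r,B}=1$. All norms on polynomials of degree at most $\ell$ in $d$ variables are equivalent. After scaling, this gives $x'\in B(x,r/8)$ with $|P(x')|\gtrsim1$, and shows that $P$ is $O(1/r)$-Lipschitz on $B$. So $|P|\gtrsim1$ on $B(x',cr)\subset B(x,r/4)$, for a constant $c>0$. If $C_*>1/c$, this ball has $\mu$-measure $\gtrsim r^d$ by (A2).
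\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:layer}]
Write $g=\sum_zb_za_z$. The supports of the $a_z$ have bounded overlap. For $i\in I_j$, write $i\sim z$ if the supports of $\psi_i$ and $a_z$ meet.

(a) Let $l\le j$. Since $\|a_z\|_{C^\ell}\le r_l^{-\ell}$, \eqref{eq:mom} gives $r_j^{-d/2}|\beta_i(a_z)|\lesssim(r_j/r_l)^\ell$. Each $i$ is related to $O(1)$ centers $z$, and each $z$ to $O((r_l/r_j)^d)$ indices $i$. This gives the first bound.

Let $l>j$. Now each $z$ is related to $O(1)$ indices, and each $i$ to $O((r_j/r_l)^d)$ centers. We always have
\[
r_j^{-d/2}|\beta_i(g)|\lesssim\sup_{\operatorname{supp}\psi_i}|g|\lesssim\max_{z\sim i}|b_z| ,
\]
which gives the third bound. If $l\le J$, then $\mu(\operatorname{supp}a_z)\lesssim r_l^d$, so
\[
r_j^{-d/2}|\beta_i(g)|\lesssim(r_l/r_j)^d\sum_{z\sim i}|b_z|\lesssim(r_l/r_j)^{d/\max(p,1)}\|(b_z)_{z\sim i}\|_p .
\]
This gives the second bound.

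(b) Let $l\le J$. Take $G\in V_J$ from Theorem~\ref{thm:wav}(c), applied to $F=a_z$ with $m=\ell$. Then $a_z-P_Ja_z=(a_z-G)-P_J(a_z-G)$. By \eqref{eq:P}, this function is supported in $B(z,Cr_l)$ and has $\|\cdot\|_{\ell-1,r_J}$ norm $\lesssim(r_J/r_l)^\ell$. These balls have bounded overlap and $\rho$-measure $\lesssim r_l^d$, which gives the first bound.

Let $l>J$. Bounded overlap gives $\|g\|_{W^{t,v}}\lesssim r_l^{d/v-t}\|b\|_v$. The argument for the third bound in (a) applies equally to the localized basis of $V_J$. It shows that the normalized coefficients of $P_Jg$ in this basis have $\ell^v$ norm $\lesssim\|b\|_v$. Hence $\|P_Jg\|_{W^{t,v}}\lesssim r_J^{d/v-t}\|b\|_v$.
\end{proof}

\end{document}
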